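\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{thmtools, thm-restate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sdet}{Sdet}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\declaretheorem[name=Theorem, parent=section]{theo}
\declaretheorem[name=Lemma, sibling=theo]{lemma}
\declaretheorem[name=Corollary, sibling=theo]{coro}

\begin{document}

\begin{center}
{\Large Hidden alternating order in the 3D Ginibre point field}

\bigskip
\begin{quote}
We rank the $n$ points of the three-dimensional Ginibre field by their distance from the origin and study their directions. For every $n$, the correlation of the $i$-th and $j$-th directions has the sign $(-1)^{i-j}$. For ranks that lie in the bulk and are at least a power of $n$ apart, we find the asymptotics of all multilinear correlations. In this range the pair correlation is of order $1/|i-j|$, with an explicit constant. The alternating partial sums of all $n$ directions, divided by $\sqrt{n\log n}$, converge to a Brownian motion in $\R^3$.
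\end{quote}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\tableofcontents

\section{Introduction}

The points of a rotation invariant random field come in a natural order, given by their distance from the origin. For the Ginibre ensemble in the plane, the distances are described by a well-known theorem of Kostlan \cite{kostlan}. In this paper we use this order to study the three-dimensional field introduced by Kargin \cite{kargin}.

Identify $\R^3$ with the pure quaternions, and let $\mu$ be the standard Gaussian measure. Let $P_k$ be the monic quaternion polynomials orthogonal with respect to $\mu$, and let $h_k$ be their squared norms. The \emph{3D Ginibre field} is the $n$-point field whose correlation functions are the Dyson--Moore determinants of the kernel
\[
K_n(x,x')=\sum_{k=0}^{n-1}\frac{P_k(x)\overline{P_k(x')}}{h_k}.
\]
Write its points as $x_j=s_ju_j$, where $s_1<\dots<s_n$ and $|u_j|=1$. Our question is the following.
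\begin{quote}
\emph{What does the direction of the $i$-th point say about the direction of the $j$-th point?}
\end{quote}

The known results suggest that it says very little. In the bulk limit found in \cite{kargin}, the truncated pair correlation of two points at rescaled radial distance $r$ and angle $\alpha$ is
\[
-\frac{\sin^2 r}{r^2}\,\frac{1+\cos\alpha}{2}.
\]
It has a constant sign and is integrable in $r$. Moreover, a sum $\sum_j g(x_j)$ with $|g|\le1$ has variance $O(n)$.

However, the rank of a point depends on the whole configuration, and the answer turns out to be different. The correlation alternates in sign, it decays only as the first power of $|i-j|$, and the sum $\sum_j(-1)^ju_j$ has variance of order $n\log n$. Thus the directions form a critical antiferromagnetic chain, which is concealed by the fluctuations in the number of points between two spheres.

The closest earlier work that we know is in physics. Kruis, McCulloch, Nussinov and Zaanen \cite{kruis} argued, by physical derivations and numerics, that a relabeling of this kind (``squeezed space'') uncovers antiferromagnetic correlations in one-dimensional lattice Fermi gases, even without interaction. For the Haldane--Shastry state, whose spins sit at fixed equally spaced sites, the law $(-1)^k/k$ was computed by Gebhard and Vollhardt \cite{gebhard}. Cirac and Sierra \cite{cirac} extended this state to arbitrary sites, and their vector appears in our exact formula. We know of no earlier results on ranked directions in the 3D Ginibre field.

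The main analytic tool that we import is the Fisher--Hartwig formula for the Gaussian unitary ensemble (GUE), due to Krasovsky \cite{krasovsky} and Charlier \cite{charlier}. We need its extension to mesoscopically close singularities, which is proved in the preprint of Keles \cite{keles}.

Section \ref{sectionResults} states the results. Section \ref{sectionExact} contains the exact formulas, Section \ref{sectionBulk} their asymptotics, and Section \ref{sectionSum} the limit theorem for the alternating sum. Some open problems are listed in Section \ref{sectionProblems}. The quoted asymptotic results and the proof of a uniform upper bound are placed in the appendices.

\section{Brief description of the results}
\label{sectionResults}

We write $v_j=(-1)^ju_j$ and $\Delta(y)=\prod_{l<m}|y_l-y_m|$. For a set of indices $J$ we put $y_J=(y_j)_{j\in J}$. Let $\varphi$ be the usual representation of quaternions by complex $2\times2$ matrices. It maps unit quaternions to $SU(2)$.

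For $y\in\R^{2p}$, define a vector $\chi_y\in(\C^2)^{\otimes 2p}$ by its coordinates
\[
\chi_y(\alpha)=\det\big[(1,y_l,\dots,y_l^{p-1})\otimes\be_{\alpha_l}\big]_{l=1}^{2p},
\qquad \alpha\in\{1,2\}^{2p},
\]
where $\be_1,\be_2$ is the standard basis of $\C^2$. If $A=\{l:\alpha_l=1\}$ has $p$ elements, then $\chi_y(\alpha)=\pm\Delta(y_A)\Delta(y_{A^c})$, and otherwise $\chi_y(\alpha)=0$. Up to normalization, this is the vector of \cite{cirac}, a conformal block of the $SU(2)$ Wess--Zumino--Witten model at level one. For $\theta_1,\dots,\theta_{2p}\in\R^3$, let
\begin{align*}
W(y;\theta)&=\big\langle\chi_y,\ \varphi(\theta_1)\otimes\dots\otimes\varphi(\theta_{2p})\,\chi_y\big\rangle,\\
W_0(y)&=\|\chi_y\|^2=\sum_{|A|=p}\Delta(y_A)^2\Delta(y_{A^c})^2 .
\end{align*}
Both are $1$ for $p=0$. For $p=1$ we have $W=2\,\theta_1\cdot\theta_2$ and $W_0=2$.

The first result holds for every $n$ and for all distinct values of the radii.

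\begin{restatable*}{theo}{theoExact}
\label{theoExact}
Let $J\subset\{1,\dots,n\}$, $\theta_j\in\R^3$ and $y_j=s_j^2$. Then
\[
\E\Big[\prod_{j\in J}\theta_j\cdot v_j\,\Big|\,s_1,\dots,s_n\Big]=
\begin{cases}
\dfrac{C_J}{3^{|J|}}\,\dfrac{W(y_J;\theta_J)}{W_0(y_J)},&\text{if $|J|$ is even,}\\[2mm]
0,&\text{if $|J|$ is odd,}
\end{cases}
\]
where $C_J\in(0,1]$ depends only on the radii. In particular, for $i\ne j$,
\[
0<(-1)^{i-j}\,\E[u_i\cdot u_j\mid s_1,\dots,s_n]\le\tfrac13 .
\]
The conditional density of the directions is maximal exactly when $v_1=\dots=v_n$.
\end{restatable*}

So, given the radii, the most likely arrangement has all points on one line, alternately on the two sides of the origin. The next results measure how much of this arrangement survives in a typical sample.

Let $Y:[0,1]\to[0,4]$ be the quantile function of the Marchenko--Pastur density $\frac1{2\pi}\sqrt{(4-y)/y}$, and let
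\[
\kappa=\frac{G(3/2)^8}{6\pi}\approx0.0906,
\]
where $G$ is the Barnes function.

\begin{restatable*}{theo}{theoBulk}
\label{theoBulk}
Fix $p\ge1$ and $\eps,\delta\in(0,1)$. Let the ranks $j_1<\dots<j_{2p}$ lie in $[\eps n,(1-\eps)n]$ and be at least $n^\delta$ apart. Put $y_l=Y(j_l/n)$. Then, as $n\to\infty$,
\[
\E\prod_{l=1}^{2p}\theta_l\cdot v_{j_l}
=\Big(\frac{\kappa}{6n}\Big)^p\,\frac{\prod_l\sqrt{Y'(j_l/n)}}{\Delta(y)}\,
\Big(W(y;\theta)+o\big(W_0(y)\big)\Big),
\]
uniformly in the ranks and in unit vectors $\theta_l$.
\end{restatable*}

\begin{restatable*}{coro}{coroPair}
\label{coroPair}
Uniformly in $i,j\in[\eps n,(1-\eps)n]$ with $|i-j|\ge n^\delta$,
\[
\E[u_i\cdot u_j]\sim(-1)^{i-j}\,\frac{\kappa}{n}\,
\frac{\sqrt{Y'(i/n)Y'(j/n)}}{|Y(i/n)-Y(j/n)|}.
\]
If in addition $|i-j|=o(n)$, then $\E[u_i\cdot u_j]\sim(-1)^{i-j}\kappa/|i-j|$.
\end{restatable*}

The last result involves all points, including those near the center and near the edge.

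\begin{restatable*}{theo}{theoBrownian}
\label{theoBrownian}
Let $B$ be a standard Brownian motion in $\R^3$. As $n\to\infty$,
\[
\bigg(\frac1{\sqrt{n\log n}}\sum_{j\le nt}(-1)^ju_j\bigg)_{0\le t\le1}
\Longrightarrow\ \sqrt{\frac{2\kappa}3}\,\big(B_t\big)_{0\le t\le1}
\]
in the Skorokhod space $D([0,1],\R^3)$.
\end{restatable*}

Below, $C$ and $c$ denote positive constants that may depend on fixed parameters, such as $p$, $\eps$ and $\delta$, but not on $n$.

\section{Joint law of radii and directions}
\label{sectionExact}

\subsection{Expansion of the density}

For a square quaternion matrix $A$, let $\Sdet A=\det\varphi(A)$. This is the Study determinant. It is non-negative and multiplicative, and it equals the Dyson--Moore determinant of $AA^*$ (see \cite{aslaksen}). Since the polynomials $P_k$ are monic, the joint density of the unordered points with respect to $\mu^{\otimes n}$ is proportional to
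\[
\Sdet V,\qquad V=\big[x_j^{\,k}\big]_{1\le j\le n,\ 0\le k<n}.
\]

We record three properties of $W$. It is linear in each $\theta_l$, and it is invariant under permutations of the pairs $(y_l,\theta_l)$. Finally, for unit vectors,
\begin{equation}
\label{propW}
|W(y;\theta)|\le W_0(y),\qquad W(y;\theta_1,\dots,\theta_1)=W_0(y).
\end{equation}
The equality holds because $g^{\otimes2p}\chi_y=(\det g)^p\chi_y$ for every $2\times2$ matrix $g$.

For disjoint index sets $J$ and $T$, let $[J,T]=\prod_{j\in J,\,k\in T}|y_j-y_k|$. Define
\[
D(y_1,\dots,y_N)=\sum_{|T|=\lfloor N/2\rfloor}\Delta(y_T)^2\Delta(y_{T^c})^2\prod_{k\in T}y_k .
\]

\begin{lemma}
\label{lemmaExpansion}
If $0<s_1<\dots<s_n$ and $y_j=s_j^2$, then
\begin{equation}
\label{expansion}
\Sdet V=\sum_{|J|\text{ even}}W(y_J;v_J)\,D(y_{J^c})\,[J,J^c]\prod_{j\in J}s_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $b=\lfloor n/2\rfloor$. Since $x_j^2=-y_j$, the columns of $V$ are, up to order and signs, $(y_j^l)_j$ with $l<n-b$ and $(s_ju_jy_j^l)_j$ with $l<b$.

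Let $Q(y)=\prod_j(y-y_j)$. Multiply $V$ on the left by the real matrix $[y_j^k/Q'(y_j)]_{0\le k<n,\,1\le j\le n}$, whose determinant is $\pm1/\Delta(y)$. By Lagrange interpolation, $\sum_jy_j^m/Q'(y_j)$ equals $0$ for $m\le n-2$ and $1$ for $m=n-1$. So the first group of columns becomes zero in the top $b$ rows, and in the remaining rows it becomes an anti-triangular block with unit anti-diagonal. The sign of $Q'(y_j)$ is $(-1)^{n-j}$, which is the source of the alternation. We obtain
\[
\Sdet V=\Delta(y)^2\,\Sdet\Big[\sum_jc_jv_jy_j^{k+l}\Big]_{0\le k,l<b},
\qquad c_j=\frac{s_j}{|Q'(y_j)|}.
\]

The last determinant is $\det(A^{\mathsf T}UA)$, where $U=\bigoplus_j\varphi(v_j)$ and $A=[\sqrt{c_j}\,y_j^k]\otimes I_2$ has size $2n\times2b$. By the Cauchy--Binet formula it equals
\[
\sum_{X,X'}\det A_X\,\det U_{X,X'}\,\det A_{X'},
\]
where $X,X'\subset\{1,\dots,n\}\times\{1,2\}$ have $2b$ elements, ordered lexicographically. The middle minor vanishes unless every $j$ occurs equally often in $X$ and $X'$. Let $T$ be the set of $j$ that occur twice, and let $J$ be the set of those that occur once, as $(j,\alpha_j)\in X$ and $(j,\alpha_j')\in X'$. Then $|J|=2b-2|T|$. Since $\det\varphi(v_j)=1$, the middle minor is $\prod_{j\in J}\varphi(v_j)_{\alpha_j\alpha_j'}$.

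To compute $\det A_X$, move the pairs of rows indexed by $T$ to the top. Then replace each monomial $y^k$ with $k\ge|T|$ by $y^{k-|T|}\prod_{i\in T}(y-y_i)$. The matrix becomes block triangular, and
\[
\det A_X=\pm\,\Delta(y_T)^2\,[J,T]\,\chi_{y_J}(\alpha)\prod_{k\in T}c_k\prod_{j\in J}\sqrt{c_j},
\]
where the sign does not depend on $\alpha$. Summing over $\alpha$ and $\alpha'$, we get
\[
\Sdet V=\sum_{J,T}W(y_J;v_J)\,\Delta(y)^2\Delta(y_T)^4[J,T]^2\prod_{k\in T}c_k^2\prod_{j\in J}c_j .
\]
Let $T'=J^c\setminus T$. Then
\begin{gather*}
\Delta(y)=\Delta(y_J)\Delta(y_T)\Delta(y_{T'})[J,T][J,T'][T,T'],\\
\prod_{j\in J}|Q'(y_j)|=\Delta(y_J)^2[J,T][J,T'],\qquad
\prod_{k\in T}|Q'(y_k)|=\Delta(y_T)^2[J,T][T,T'].
\end{gather*}
Therefore the coefficient of $W(y_J;v_J)$ in the term $(J,T)$ is
\[
[J,J^c]\,\Delta(y_T)^2\Delta(y_{T'})^2\prod_{k\in T}y_k\prod_{j\in J}s_j .
\]
Summation over $T$ gives (\ref{expansion}).
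\end{proof}

\theoExact

\begin{proof}
For a uniform unit vector $v$ we have $\E v=0$ and $\E[(\theta\cdot v)v]=\theta/3$. By (\ref{expansion}), the conditional density of the directions with respect to the uniform measure is
\[
\sum_{|J|\text{ even}}C_J\frac{W(y_J;v_J)}{W_0(y_J)},
\qquad
C_J=W_0(y_J)\,\frac{D(y_{J^c})}{D(y)}\,[J,J^c]\prod_{j\in J}s_j>0 .
\]
The formula for the moments follows by multilinearity.

Fix a unit vector $\theta$ and put $v_j=\pm\theta$. By (\ref{propW}), the density becomes a non-negative function on $\{\pm1\}^n$ with mean $1$ and Fourier--Walsh coefficients $C_J$. Hence $C_J\le1$. Summing over the three coordinates gives $\E[v_i\cdot v_j\mid s]=C_{\{i,j\}}/3$. Finally, by (\ref{propW}) every term of the density is maximal when all $v_j$ are equal, and the term $J=\{i,j\}$ is maximal only if $v_i=v_j$.
\end{proof}

\subsection{Reduction to an ensemble on the line}

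Let $d\nu(\lambda)=(2\pi)^{-1/2}\lambda^2e^{-\lambda^2/2}d\lambda$. For $a\in(0,\infty)^q$, define
\[
Z_N(a)=\frac1{N!}\int_{\R^N}\Delta(\lambda)^2\prod_{k=1}^N\prod_{l=1}^q|\lambda_k^2-a_l^2|\ \prod_{k=1}^Nd\nu(\lambda_k),
\]
and write $Z_N$ if $q=0$. Let $\PP_a$ be the probability measure proportional to the integrand when $N=n-q$. Under $\PP_a$, put $M_l=\#\{k:|\lambda_k|<a_l\}$. Finally, let
\[
\Phi_n(a)=\frac{Z_{n-q}(a)}{Z_n}\prod_{l=1}^q\sqrt{\frac2\pi}\,a_l^3e^{-a_l^2/2},
\qquad a^2=(a_1^2,\dots,a_q^2).
\]

\begin{coro}
\label{coroLine}
The radii are distributed as the absolute values of $n$ real points with law proportional to $\Delta(\lambda)^2\prod_kd\nu(\lambda_k)$. If $q$ is even, $j_1<\dots<j_q$, and $f_l:(0,\infty)\to\R^3$ are bounded and measurable, then
\begin{multline}
\label{rankFormula}
\E\prod_{l=1}^qf_l(s_{j_l})\cdot v_{j_l}
=3^{-q}\int_{0<a_1<\dots<a_q}W\big(a^2;f_1(a_1),\dots,f_q(a_q)\big)\\
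\times\Phi_n(a)\,\PP_a(M_l=j_l-l\text{ for all }l)\,da .
\end{multline}
\end{coro}

\begin{proof}
The radial part of $\mu$ is $2\,d\nu(s)$ on $s>0$, so the density of the radii is proportional to $D(y)\prod_j2\,d\nu(s_j)$. For collinear points $x_j=\lambda_j\theta$ we have $\Sdet V=\Delta(\lambda)^2$. By (\ref{expansion}), $D(y)$ is therefore the average of $\Delta(\pm s_1,\dots,\pm s_n)^2$ over all signs. This proves the first claim and shows that the normalizing constant for the ordered radii is $Z_n$.

Now integrate the formula of Theorem \ref{theoExact}, with the value of $C_J$ found in its proof and $a_l=s_{j_l}$. The other radii carry the weight $D(y_{J^c})[J,J^c]\prod_{k\notin J}2\,d\nu(s_k)$. By the same averaging over signs, this is $Z_{n-q}(a)$ times the law of the absolute values under $\PP_a$. The rank of $a_l$ is $M_l+l$.
\end{proof}

The formula for $D$ also shows that the squared radii are the union of two independent Laguerre ensembles. For the GUE, such a decomposition can be found in Edelman and La Croix \cite{edelman}.

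We will use two standard facts about ensembles with density proportional to $\Delta(\lambda)^2\prod_kw(\lambda_k)$. Such an ensemble is determinantal, and its kernel $K$ is the Christoffel--Darboux kernel of an orthogonal projection $\Pi$ in $L^2(\R)$. First, for a bounded complex function $f$,
\begin{equation}
\label{variance}
\Var\sum_kf(\lambda_k)=\frac12\iint|f(x)-f(x')|^2K(x,x')^2\,dx\,dx'=\frac12\big\|[f,\Pi]\big\|_{HS}^2 .
\end{equation}
Second, for a real function $f$,
\begin{equation}
\label{charBound}
\Big|\E\, e^{i\sum_kf(\lambda_k)}\Big|^2\le\exp\Big(-\Var\sum_ke^{if(\lambda_k)}\Big).
\end{equation}
Indeed, with $H=(1-\Pi)e^{if}\Pi$, the left side is $\det(1-H^*H)\le\exp(-\|H\|_{HS}^2)$, and $\|H\|_{HS}^2$ is the variance on the right.

\section{Asymptotics in the bulk}
\label{sectionBulk}

In this section $q=2p$ and $N=n-q$. Let
\[
\rho_n(s)=\frac1\pi\sqrt{(4n-s^2)_+},\qquad F_n(s)=\int_0^s\rho_n(r)\,dr .
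\]
If $F_n(a)=nt$ with $0<t<1$, then
\begin{equation}
\label{quantile}
a^2=nY(t),\qquad Y'(t)=2a/\rho_n(a).
\end{equation}

\subsection{Fixed radii}

\begin{lemma}
\label{lemmaPhi}
Fix $\eps,\delta>0$. Uniformly for $a_l/\sqrt n\in[\eps,2-\eps]$ with $|a_l-a_m|\ge n^{\delta-1/2}$ for $l\neq m$,
\[
\Phi_n(a)\sim\frac{(3\kappa)^p}{\Delta(a^2)}\prod_{l=1}^q\sqrt{a_l\rho_n(a_l)} .
\]
\end{lemma}

\begin{proof}
Apply Theorem \ref{theoFH} with all $\beta_k=0$, with exponent $2$ at the origin and exponent $1$ at the points $\pm a_l/\sqrt N$. Divide by the same formula for the origin alone. This gives
\[
\frac{Z_N(a)}{Z_N}\sim\frac{N^{q+q^2/2}(N/e)^{Nq}}{\Delta(a^2)}
\prod_{l=1}^q\frac{G(3/2)^4\,e^{a_l^2/2}(4N-a_l^2)^{1/4}}{\sqrt2\,a_l^{5/2}} .
\]
Now divide by $Z_n/Z_N$, using (\ref{ratioZ}).
\end{proof}

The constant $G(3/2)^4$ is familiar from the density matrix of impenetrable bosons (\cite{lenard}, \cite{vaidya}).

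\subsection{Fixed ranks}

To use (\ref{rankFormula}), we need a local limit theorem for the counts $M_l$. Let the ranks be as in Theorem \ref{theoBulk}. Put $\xi_l=F_n(a_l)$, $k_l=j_l-l$, and
\[
\Omega=\{a:\ |\xi_l-j_l|\le n^{\delta/2}\text{ for all }l\}.
\]

\begin{lemma}
\label{lemmaLocal}
Uniformly in the ranks, $\int_\Omega\PP_a(M=k)\,d\xi\to1$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{theoFH} as before, now with $\beta=\pm\tau_l/\pi$ at the points $\pm a_l/\sqrt N$. Uniformly for $a\in\Omega$ and $|\tau|\le1$, we get
\begin{equation}
\label{laplace}
\log\E_ae^{\tau\cdot(M-\xi)}=\tfrac12\,\tau\cdot\Sigma\tau+O(|\tau|)+o(1),
\end{equation}
where $\Sigma_{lm}=\pi^{-2}\log\big(n/(1+|j_l-j_m|)\big)$. Note that
\[
\pi^2\Sigma_{lm}=\int_1^n\Big(1-\frac{|j_l-j_m|}L\Big)_+\frac{dL}L+O(1).
\]
The matrix under the integral is positive semidefinite, and it is the identity for $L\le n^\delta$. Hence the eigenvalues of $\Sigma/\log n$ stay between two positive constants. Arguing along subsequences, we may assume that $\Sigma/\log n$ converges to a positive definite matrix $\Sigma_0$.

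For $|\tau|\le(\log n)^{-1/2}$, let $\PP_a^\tau$ be the probability measure proportional to $e^{\tau\cdot M}\PP_a$. By (\ref{laplace}), the Laplace transform of $(M-\xi-\Sigma\tau)/\sqrt{\log n}$ under $\PP_a^\tau$ converges to that of the centered Gaussian law with covariance $\Sigma_0$. The convergence is uniform in $a$ and $\tau$. So the laws and their moments converge, and the covariance matrix of $M$ is at least $c\log n$ times the identity.

The measure $\PP_a^\tau$ has the form required in (\ref{charBound}). Take $f=\sum_l\omega_l1_{\{|x|<a_l\}}$ with $\omega\in[-\pi,\pi]^q$. Since the intervals are nested, $e^{if}=1+\sum_lz_l1_{\{|x|<a_l\}}$ with $|z_l|=|e^{i\omega_l}-1|\ge2|\omega_l|/\pi$. Therefore
\[
|\E_a^\tau e^{i\omega\cdot M}|\le e^{-c|\omega|^2\log n}.
\]
Fourier inversion now gives $\PP_a^\tau(M=k)\le C(\log n)^{-q/2}$. For $\tau=0$, dominated convergence gives more precisely
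\[
(\log n)^{q/2}\,\PP_a(M=k)=\phi\Big(\frac{k-\xi}{\sqrt{\log n}}\Big)+o(1),
\]
where $\phi$ is the density of the limiting Gaussian law. Next, take $\tau$ of length $(\log n)^{-1/2}$ in the direction of $k-\xi$. Then
\begin{align*}
\PP_a(M=k)&=e^{-\tau\cdot(k-\xi)}\,\E_ae^{\tau\cdot(M-\xi)}\ \PP_a^\tau(M=k)\\
&\le C(\log n)^{-q/2}e^{-|k-\xi|/\sqrt{\log n}} .
\end{align*}
The lemma follows by dominated convergence in the variable $(k-\xi)/\sqrt{\log n}$.
\end{proof}

\theoBulk

\begin{proof}
Let $M(s)$ be the number of radii smaller than $s$. Corollary \ref{coroLine} and Theorem \ref{theoFH} give $\E e^{\pm(M(s)-F_n(s))}\le Cn$ when $s/\sqrt n$ stays in a compact subset of $(0,2)$. Hence $(s_{j_1},\dots,s_{j_q})\notin\Omega$ with probability at most $Cne^{-n^{\delta/2}}$. This is negligible, since $W_0(y)/\Delta(y)\ge n^{-C}$. Thus we may use (\ref{rankFormula}) with $f_l=\theta_l1_{\{|F_n-j_l|\le n^{\delta/2}\}}$.

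On $\Omega$, each of the quantities $a_l$, $\rho_n(a_l)$ and $a_l^2-a_m^2$ differs from its value at $\xi=j$ by a factor $1+o(1)$. The non-zero coordinates of $\chi_{a^2}$ are products of such differences, and $W/\Delta$ is homogeneous of degree $-p$. Therefore
\[
\frac{W(a^2;\theta)}{\Delta(a^2)}=\frac{W(y;\theta)+o(W_0(y))}{n^p\,\Delta(y)} .
\]
By Lemma \ref{lemmaPhi} (with smaller $\eps$ and $\delta$) and by (\ref{quantile}),
\[
3^{-q}\Delta(a^2)\Phi_n(a)\,da\sim\Big(\frac\kappa6\Big)^p\prod_l\sqrt{Y'(j_l/n)}\ d\xi .
\]
It remains to apply Lemma \ref{lemmaLocal}.
\end{proof}

\coroPair

\begin{proof}
Take $p=1$ and $\theta_1=\theta_2$, and sum over an orthonormal basis. For the second claim, note that $Y'$ is positive and continuous on $(0,1)$.
\end{proof}

\section{The alternating sum}
\label{sectionSum}

\subsection{A uniform upper bound}

We need to control radii that are very close to each other, to the center, or to the edge. The following bound is proved in Appendix \ref{appendixBound}.

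\begin{lemma}
\label{lemmaBound}
Fix $q=2p$ and $\eps>0$. Suppose that $n^{1/6}\le R\le\sqrt n$, and that the distinct positive numbers $a_l$ satisfy $\eps R\le\sqrt{4n-a_l^2}\le R/\eps$. Then, for large $n$,
\[
\Phi_n(a)\le C\,\frac{\prod_l\sqrt{Ra_l}}{\prod_{l<m}d_{lm}},
\qquad d_{lm}=\big(|a_l-a_m|+R^{-1}\big)(a_l+a_m).
\]
\end{lemma}

\begin{coro}
Under the same assumptions,
\begin{equation}
\label{matchingBound}
W_0(a^2)\,\Phi_n(a)\le C\sum_{\MM}\prod_{\{l,m\}\in\MM}\frac R{|a_l-a_m|+R^{-1}},
\end{equation}
where $\MM$ runs over the perfect matchings of $\{1,\dots,q\}$.
\end{coro}

\begin{proof}
The numbers $d_{lm}=|a_l^2-a_m^2|+(a_l+a_m)/R$ satisfy the triangle inequality. The term of $W_0$ indexed by $A$, divided by $\prod_{l<m}d_{lm}$, is at most
\[
\prod_{\{l,m\}\subset A}d_{lm}\prod_{\{l,m\}\subset A^c}d_{lm}\Big/\prod_{l\in A,\,m\in A^c}d_{lm}.
\]
Choose $l\in A$ and $m\in A^c$ with the smallest $d_{lm}$. Then $d_{ll'}\le2d_{l'm}$ for the other $l'\in A$, and $d_{mm'}\le2d_{lm'}$ for the other $m'\in A^c$. So the pair can be removed at the cost of a factor $4^{p-1}/d_{lm}$. Repeat this step, and use $\sqrt{a_la_m}\le a_l+a_m$.
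\end{proof}

This matching argument is borrowed from the theory of complex multiplicative chaos (see Lacoin, Rhodes and Vargas \cite{lacoin}). So is the idea, used next, that close pairs dominate the moments at a critical exponent.

\subsection{Moments}

Let $t_j=F_n(s_j)/n\in[0,1]$. For a step function $f:[0,1]\to\R^3$, let $\sigma_q$ be the $q$-th elementary symmetric function of the numbers $f(t_j)\cdot v_j$, and let $T_k$ be the sum of their $k$-th powers. By Theorem \ref{theoExact}, $\E\sigma_q=0$ for odd $q$. For even $q$, summing (\ref{rankFormula}) over the ranks gives
\begin{equation}
\label{symmetric}
q!\,\E\sigma_q=3^{-q}\int_{(0,\infty)^q}W(a^2;\theta)\,\Phi_n(a)\,da,
\qquad\theta_l=f\big(F_n(a_l)/n\big).
\end{equation}

\begin{lemma}
\label{lemmaCLT}
If $f$ vanishes near $0$ and $1$, then $T_1/\sqrt{n\log n}$ converges in law to a centered Gaussian variable with variance $\frac{2\kappa}3\int_0^1|f|^2$.
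\end{lemma}

\begin{proof}
Let $q=2p$ and fix a small $\delta>0$. In (\ref{symmetric}), all $a_l/\sqrt n$ range over a fixed compact subset of $(0,2)$. For a matching $\MM$, let $\Omega_\MM$ be the part of this domain where
\begin{align*}
n^{\delta-1/2}\le|a_l-a_m|&\le n^{1/2-\delta}&&\text{for }\{l,m\}\in\MM,\\
|a_l-a_m|&\ge n^{1/2-\delta/2}&&\text{for all other pairs.}
\end{align*}
These sets are disjoint. Use (\ref{matchingBound}) with $R=\sqrt n$. The integral of its term $\MM$ over the complement of $\Omega_\MM$ is at most $(C\delta+o(1))(n\log n)^p$, with $C$ independent of $\delta$. Indeed, the excluded distances within a pair have logarithmic measure $2\delta\log n+O(1)$, and forcing two pairs to be close costs a factor $O(n^{-\delta/2})$. Up to this error, we can restrict (\ref{symmetric}) to the union of the sets $\Omega_\MM$.

Let $a\in\Omega_\MM$ and $y=a^2$. If $A=\{l:\alpha_l=1\}$ has $p$ elements, then by Cauchy's formula
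\[
\frac{\chi_y(\alpha)^2}{\Delta(y)}=\bigg|\det\Big[\frac1{y_l-y_m}\Big]_{l\in A,\,m\in A^c}\bigg| .
\]
In the expansion of this determinant, any matching other than $\MM$ contributes $o\big(\prod_\MM|y_l-y_m|^{-1}\big)$. The matching $\MM$ itself occurs exactly when $A$ splits each of its pairs. For such $A$, exchanging $\alpha_l$ and $\alpha_m$ within a pair reverses the sign of $\chi_y(\alpha)$, because no other point lies between $y_l$ and $y_m$. Consequently,
\[
\bigg(\frac{\prod_\MM|y_l-y_m|}{\Delta(y)}\bigg)^{1/2}\chi_y=\pm\bigotimes_\MM(\be_1\otimes\be_2-\be_2\otimes\be_1)+o(1).
\]
Together with Lemma \ref{lemmaPhi}, this shows that on $\Omega_\MM$
\[
3^{-q}W(a^2;\theta)\Phi_n(a)=\Big(\prod_\MM\theta_l\cdot\theta_m+o(1)\Big)\prod_\MM\frac\kappa3\,\frac{\rho_n(a_l)}{|a_l-a_m|}.
\]
Integration over one pair gives $\big(\frac{2\kappa}3(1-2\delta)\int|f|^2+o(1)\big)n\log n$. Letting $\delta\to0$, we find
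\[
\frac{q!\,\E\sigma_q}{(n\log n)^p}\to(q-1)!!\,\Big(\frac{2\kappa}3\int_0^1|f|^2\Big)^p .
\]

Let $X=T_1/\sqrt{n\log n}$. For $k\ge2$ we have the deterministic bound $|T_k|/(n\log n)^{k/2}\le C/\log n$. By Newton's identities, for every $q$ the variable $q!\,\sigma_q/(n\log n)^{q/2}$ equals $X^q$ plus a polynomial in $X$ of degree at most $q-2$, whose random coefficients tend to zero uniformly. By induction on $q$, all moments of $X$ converge to the Gaussian moments.
\end{proof}

\subsection{Tightness}

For an interval $I\subset[0,1]$, let $X(I)=\sum_{t_j\in I}v_j$, and let $M(I)$ be the number of terms in this sum. By Corollary \ref{coroLine}, $M(I)$ counts points of a determinantal ensemble with a projection kernel, so it is distributed as a sum of independent Bernoulli variables. Its mean is $n|I|+O(1)$ by (\ref{meanCount}). Hence
\begin{equation}
\label{countBound}
\|M(I)\|_4\le C(1+n|I|).
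\end{equation}

\begin{lemma}
\label{lemmaFourth}
For large $n$ and every interval $I\subset[0,1]$,
\[
\|X(I)\|_4\le C\sqrt{(1+n|I|)\log n}.
\]
\end{lemma}

\begin{proof}
First let $I\subset I_k=[1-2^{-k},1-2^{-k-1})$, where $1\le2^k\le n$. The ratio of $1-F_n(a)/n$ to $(4-a^2/n)^{3/2}$ is bounded above and below on $(0,2\sqrt n)$. So the radii with $F_n(a)/n\in I$ satisfy the assumption of Lemma \ref{lemmaBound} with $R=2^{-k/3}\sqrt n$ and an absolute $\eps$. They fill an interval of length at most $Cn|I|/R$.

Take $f=\theta1_I$ with a unit vector $\theta$. Then (\ref{symmetric}) and (\ref{matchingBound}) give $\E\sigma_4\le C(n|I|\log n)^2$. We have
\[
24\sigma_4=T_1^4-6T_1^2T_2+3T_2^2+8T_1T_3-6T_4,
\]
where $|T_3|\le T_2^{3/2}$ and $T_4\le T_2^2$. Hence $T_1^4\le48\sigma_4+CT_2^2$. Since $T_2\le M(I)$, the claim follows in this case from (\ref{countBound}).

A general interval splits into whole intervals $I_k$, at most two parts of such intervals, and a remainder of length less than $1/n$. The bounds for the whole intervals are dominated by a geometric series, because $n|I_k|\ge1/2$. The remainder is controlled by (\ref{countBound}). The triangle inequality completes the proof.
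\end{proof}

\theoBrownian

\begin{proof}
Let $B_n(t)=X([0,t])/\sqrt{n\log n}$. By Lemma \ref{lemmaFourth}, the intervals $[0,\eps]$ and $[1-\eps,1]$ contribute at most $C\sqrt\eps+o(1)$ in $L^4$. So Lemma \ref{lemmaCLT} shows that the finite-dimensional distributions of $B_n$ converge to those of $\sqrt{2\kappa/3}\,B$.

By Lemma \ref{lemmaFourth} and Kolmogorov's criterion, the linear interpolations of $B_n$ between the points $k/n$ are tight in $C([0,1],\R^3)$. By (\ref{countBound}), with probability $1-O(n^{-1/3})$ none of the intervals $[k/n,(k+1)/n]$ contains more than $n^{1/3}$ of the points $t_j$. On this event $B_n$ is uniformly close to its interpolation. Hence $B_n\Rightarrow\sqrt{2\kappa/3}\,B$.

It remains to pass from radii to ranks. The sum $v_1+\dots+v_j$ differs from $X([0,t_j])$ by at most $M(\{1\})$, which is bounded in probability. For each $t$, the count $M([0,t])$ has mean $nt+O(1)$ and variance at most $n$. By monotonicity, it follows that $\max_j|t_j-j/n|\to0$ in probability. Since the limit process is continuous, the theorem follows.
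\end{proof}

\section{Open Problems}
\label{sectionProblems}

\begin{enumerate}
\item Corollary \ref{coroPair} requires $|i-j|\ge n^\delta$. Does it hold whenever $|i-j|\to\infty$ in the bulk?

\item Corollary \ref{coroPair} describes the mean of the positive random variable $C_{\{i,j\}}$. Is its typical value also of order $1/|i-j|$, or does the mean come from rare configurations of radii?

\item Replace $\Sdet V$ in the density by $(\Sdet V)^{\beta/2}$. The most likely directions remain the same. How does the decay of correlations depend on $\beta$?
\end{enumerate}

\appendix

\section{Asymptotic formulas used in the text}

Let $\lambda_1,\dots,\lambda_N$ have the GUE density, proportional to $\Delta(\lambda)^2e^{-\sum\lambda_i^2/2}$. Put
\[
\mathcal N(E)=\#\{i:\lambda_i<\sqrt NE\}-\frac N{2\pi}\int_{-2}^E\sqrt{4-x^2}\,dx .
\]

\begin{theo}[Krasovsky, Charlier, Keles]
\label{theoFH}
Fix $r$ and $\eps,\delta>0$. Let $E_1,\dots,E_r\in[-2+\eps,2-\eps]$ be at least $N^{\delta-1}$ apart. Let $\gamma_k\in[0,2]$ and $\beta_k\in[-1,1]$, with $\sum_k\beta_k=0$. Then, uniformly as $N\to\infty$,
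\begin{align*}
\log\E&\prod_{k=1}^r\Big(e^{\pi\beta_k\mathcal N(E_k)}\prod_{i=1}^N\Big|\frac{\lambda_i}{\sqrt N}-E_k\Big|^{\gamma_k}\Big)\\
={}&\sum_k\Big[N\gamma_k\frac{E_k^2-2}4+\frac{\gamma_k^2+\beta_k^2}4\log N\Big]\\
&+\sum_k\Big[\frac{\gamma_k^2}8\log(4-E_k^2)+\log\frac{G(1+\gamma_k/2)^2}{G(1+\gamma_k)}\Big]\\
&-\frac12\sum_{k<l}(\gamma_k\gamma_l+\beta_k\beta_l)\log|E_k-E_l|+O\big(\max_k|\beta_k|\big)+o(1).
\end{align*}
\end{theo}

This is the single-time case of Theorem 1.4 in \cite{keles}, written out in Corollary 1.6 there. We have collected the bounded terms that involve $\beta$ in the $O$-term. For points at fixed distances, see \cite{krasovsky} and \cite{charlier}.

By Heine's formula, $Z_N=h_0\cdots h_{N-1}$, where $h_k$ are the squared norms of the monic orthogonal polynomials for $\nu$. These are the classical Laguerre norms, $h_k=(k+1)!$ for even $k$ and $h_k=k!\,(k+2)$ for odd $k$ (see also \cite{kargin}). Stirling's formula gives, for fixed $q$,
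\begin{equation}
\label{ratioZ}
Z_{N+q}/Z_N\sim(2\pi)^{q/2}N^{q+q^2/2}(N/e)^{Nq}.
\end{equation}

G\"otze and Tikhomirov \cite{gotze} proved that the mean number of GUE points in a half-line differs from its semicircle approximation by $O(1)$, uniformly in the half-line and in $N$. The kernel of the ensemble $\Delta(\lambda)^2\prod_k d\nu(\lambda_k)$ with $n$ points projects on the span of $x^ke^{-x^2/4}$, $1\le k\le n$. This space has codimension one in the corresponding space for the GUE with $n+1$ points, so the mean counts differ by at most $1$. By Corollary \ref{coroLine}, uniformly in $s\ge0$,
\begin{equation}
\label{meanCount}
\E\,\#\{j:s_j\le s\}=F_n(s)+O(1).
\end{equation}

\section{Proof of Lemma \ref{lemmaBound}}
\label{appendixBound}

We move the singularities off the real line and interpolate by means of the loop equation, in the manner of Johansson \cite{johansson}. The variance term is estimated by a resolvent commutator, as in Breuer and Duits \cite{breuer}. For Toeplitz determinants, uniform bounds of this type are due to Szeg\H{o} (see \cite{lenard}) and Fahs \cite{fahs}.

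Let $N=n-q$, $\eta=1/R$ and $\mathcal A=\{\pm a_1,\dots,\pm a_q\}$. For large $n$, the number $\sqrt{4N-a^2}$ is comparable to $R$ for all $a\in\mathcal A$. For $\gamma\in[0,1]$, consider the ensemble of $N$ points with the even weight
\[
\prod_{a\in\mathcal A}|x-a-i\eta|^\gamma\,d\nu(x).
\]
Let $\E$ now denote its expectation, and let $Z^{(\gamma)}$ be its partition function. Then $Z^{(0)}=Z_N$, $Z^{(1)}\ge Z_N(a_1,\dots,a_q)$, and
\begin{equation}
\label{interpolation}
\frac d{d\gamma}\log Z^{(\gamma)}\le\sum_{a\in\mathcal A}\E\sum_k\log|a+2i\eta-\lambda_k| .
\end{equation}
All estimates below are uniform in $\gamma$.

\medskip\noindent\emph{Step 1. The loop equation.}
Let $U(z)=\sum_k(z-\lambda_k)^{-1}$ and $g=\E U$. The logarithmic derivative of the weight is $-x+\sum_\alpha w_\alpha/(x-\alpha)$. Here $\alpha$ runs over $0$, with $w_0=2$, and over the points $a\pm i\eta$, with $w_\alpha=\gamma/2$. Put $w=\sum_\alpha w_\alpha=2+2q\gamma$. Integration by parts gives
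\[
g^2-zg+N+T+\Gamma=0,
\]
where
\[
T(z)=\sum_\alpha w_\alpha\frac{g(z)-g(\alpha)}{z-\alpha},\qquad\Gamma(z)=\E\big(U(z)-g(z)\big)^2 .
\]
The function $g$ is odd. The integral that defines $g(0)$ converges absolutely, and so $g(0)=0$.

For $f(x)=1/(z-x)$, the commutator $[f,\Pi]$ has the kernel $f(x)f(x')(x-x')K(x,x')$. By the Christoffel--Darboux formula its rank is at most $2$, and its norm is at most $2/\Im z$. So (\ref{variance}) gives $|\Gamma(z)|\le4/(\Im z)^2$.

In the upper half-plane, let $r(z)=\sqrt{z^2-4N}$ with $\Im r>0$. Put
\[
m=g-\frac z2,\qquad\psi=m+\frac r2 .
\]
Thus $\psi$ is the difference between $g$ and the Stieltjes transform $(z-r)/2$ of the semicircle measure of mass $N$. The loop equation becomes
\begin{equation}
\label{loop}
\psi\,(r-\psi)=T+\Gamma .
\end{equation}

From now on $z=a+it$, with $a\in\mathcal A$ and $t>0$. Then $\Re r^2=-(4N-a^2)-t^2$, so that $|r|\ge\max(cR,t)$ and $\Im r\ge|r|/\sqrt2$. The assumption $R\ge n^{1/6}$ gives $|r|\le CR$ for $t\le2\eta$. Since $\Im m<0$, we have $|r-\psi|\ge\Im(r/2-m)\ge|r|/(2\sqrt2)$. Hence $|\psi|+|r|\le C|r-\psi|$, and
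\begin{equation}
\label{stability}
|\psi|\,(|\psi|+|r|)\le C\,(|T|+t^{-2}).
\end{equation}

\medskip\noindent\emph{Step 2. The values at the poles.}
Let $H=\max_{a\in\mathcal A}|\Im g(a+i\eta)|$, and take $t=\eta$. For $\alpha\ne0$, the Cauchy--Schwarz inequality gives
\[
\Big|\frac{g(z)-g(\alpha)}{z-\alpha}\Big|\le\E\sum_k\frac1{|z-\lambda_k|\,|\alpha-\lambda_k|}\le\frac H\eta,
\]
where the quotient means $g'(z)$ if $\alpha=z$. The quotient for $\alpha=0$ equals the one for $\alpha=-z$, because $g$ is odd. By (\ref{stability}), $|\psi|^2\le C(HR+R^2)$. On the other hand, $|\Im g|\le|m|\le|\psi|+CR$. It follows that $H\le CR$. Therefore $|m(\alpha)|\le CR$ at every pole $\alpha$, where $m(\bar\alpha)=\overline{m(\alpha)}$ and $m(0)=0$.

\medskip\noindent\emph{Step 3. Expansion for $t\ge2\eta$.}
Here $|z-\alpha|\ge t/2$, and
\[
T=\frac w2+\sum_\alpha w_\alpha\frac{\psi(z)-r(z)/2-m(\alpha)}{z-\alpha}.
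\]
So $|T|+t^{-2}\le C(|\psi|+|r|)/t$, and (\ref{stability}) gives $|\psi|\le C/t$. By (\ref{loop}), $r\psi=T+O(t^{-2})$. Now replace $1/(z-\alpha)$ by $1/(z-\Re\alpha)+O(\eta/t^2)$. Since $1/|r|\le C\eta$ and $|m(\alpha)/r|\le C$, we obtain
\begin{equation}
\label{psi}
\psi(z)=\frac w{2r}-\frac1z-\frac\gamma2\sum_{b\in\mathcal A}\frac1{z-b}
-\gamma\sum_{b\in\mathcal A}\frac{\Re m(b+i\eta)}{r(z)(z-b)}+O\Big(\frac\eta{t^2}\Big).
\end{equation}

\medskip\noindent\emph{Step 4. Integration.}
Let $z_0=a+2i\eta$. The logarithmic potential of the semicircle measure equals $a^2/4+\frac N2\log(N/e)$ at $a$. It changes by $O(1)$ between $a$ and $z_0$, since $|r|\le CR$ on this segment. Hence
\[
\E\sum_k\log|z_0-\lambda_k|=\frac{a^2}4+\frac N2\log\frac Ne-\Re\int_{z_0}^{z_0+i\infty}\psi(z)\,dz+O(1).
\]
The error term in (\ref{psi}) integrates to $O(1)$.

Let $\zeta=(z+r)/(2\sqrt N)$. Then $|\zeta|>1$, $|\zeta(z_0)|\le C$, and $\sqrt N\zeta\sim z$ at infinity. A primitive of $1/r$ is $\log(\sqrt N\zeta)$. If $b=2\sqrt N\cos\vartheta$ with $0<\vartheta<\pi$, then a primitive of $1/(r(z)(z-b))$ is
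\[
\frac1{i\sqrt{4N-b^2}}\log\frac{1-e^{i\vartheta}/\zeta}{1-e^{-i\vartheta}/\zeta}.
\]
Its real part is at most $\pi/\sqrt{4N-b^2}\le C/R$ in absolute value. The coefficients $\Re m(b+i\eta)$ are real and of size $O(R)$, so the second sum in (\ref{psi}) contributes $O(1)$. The remaining terms give
\begin{multline*}
\E\sum_k\log|z_0-\lambda_k|\le\frac{a^2}4+\frac N2\log\frac Ne-\log\frac{|a|}{\sqrt N}\\
-\frac\gamma2\sum_{b\in\mathcal A}\log\frac{|a-b|+\eta}{\sqrt N}+C .
\end{multline*}

Substitute this in (\ref{interpolation}) and integrate over $\gamma$. The result is
\[
\frac{Z^{(1)}}{Z_N}\le C\,N^{q+q^2/2}(N/e)^{Nq}\prod_{l=1}^q\frac{e^{a_l^2/2}}{a_l^2}\prod_{a,b\in\mathcal A}(|a-b|+\eta)^{-1/4}.
\]
In the last product, the pairs with $b=a$ give $R^{q/2}$. The pairs with $b=-a$ give at most $\prod_la_l^{-1/2}$, and the others give at most $\prod_{l<m}d_{lm}^{-1}$. The lemma now follows from (\ref{ratioZ}) and the definition of $\Phi_n$. \hfill$\square$

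\begin{thebibliography}{99}

\bibitem{aslaksen} H. Aslaksen. Quaternionic determinants. \emph{Math. Intelligencer} 18, 1996.

\bibitem{breuer} J. Breuer and M. Duits. Universality of mesoscopic fluctuations for orthogonal polynomial ensembles. \emph{Comm. Math. Phys.} 342, 2016.

\bibitem{charlier} C. Charlier. Asymptotics of Hankel determinants with a one-cut regular potential and Fisher--Hartwig singularities. \emph{Int. Math. Res. Not.}, 2019.

\bibitem{cirac} J. I. Cirac and G. Sierra. Infinite matrix product states, conformal field theory and the Haldane--Shastry model. \emph{Phys. Rev. B} 81, 2010. arXiv:0911.3029.

\bibitem{edelman} A. Edelman and M. La Croix. The singular values of the GUE (less is more). \emph{Random Matrices Theory Appl.} 4, 2015. arXiv:1410.7065.

\bibitem{fahs} B. Fahs. Uniform asymptotics of Toeplitz determinants with Fisher--Hartwig singularities. \emph{Comm. Math. Phys.} 383, 2021.

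\bibitem{gebhard} F. Gebhard and D. Vollhardt. Correlation functions for Hubbard-type models: the exact results for the Gutzwiller wave function in one dimension. \emph{Phys. Rev. Lett.} 59, 1987.

\bibitem{gotze} F. G\"otze and A. Tikhomirov. The rate of convergence for spectra of GUE and LUE matrix ensembles. \emph{Cent. Eur. J. Math.} 3, 2005.

\bibitem{johansson} K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.} 91, 1998.

\bibitem{kargin} V. Kargin. A 3D Ginibre point field. arXiv:1705.03118, 2017.

\bibitem{keles} A. Keles. Non-intersecting Brownian motions and Gaussian multiplicative chaos. Preprint, arXiv:2508.11505, 2025.

\bibitem{kostlan} E. Kostlan. On the spectra of Gaussian matrices. \emph{Linear Algebra Appl.} 162--164, 1992.

\bibitem{krasovsky} I. V. Krasovsky. Correlations of the characteristic polynomials in the Gaussian unitary ensemble or a singular Hankel determinant. \emph{Duke Math. J.} 139, 2007.

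\bibitem{kruis} H. V. Kruis, I. P. McCulloch, Z. Nussinov and J. Zaanen. Geometry and the hidden order of Luttinger liquids: the universality of squeezed space. \emph{Phys. Rev. B} 70, 2004. arXiv:cond-mat/0312052.

\bibitem{lacoin} H. Lacoin, R. Rhodes and V. Vargas. Complex Gaussian multiplicative chaos. \emph{Comm. Math. Phys.} 337, 2015.

\bibitem{lenard} A. Lenard. Momentum distribution in the ground state of the one-dimensional system of impenetrable bosons. \emph{J. Math. Phys.} 5, 1964.

\bibitem{vaidya} H. G. Vaidya and C. A. Tracy. One-particle reduced density matrix of impenetrable bosons in one dimension at zero temperature. \emph{Phys. Rev. Lett.} 42, 1979.

\end{thebibliography}

\end{document}
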